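# The Possibility of Polynomial-Depth Lookahead Elimination in Hard-Attention Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Every bidirectional hard-attention transformer is known to be equivalent to a causally masked one, but the known conversions incur at least a triple exponential. We determine the depth that this conversion requires, up to a polynomial. Let $N=\ell Hb2^b$ for a model with $\ell$ layers, $H$ heads per layer and $b$-bit queries, keys and values. Our main result is a construction: $O(N^6)$ causal layers and $2^{O(N^7)}$ heads always suffice, for all input lengths at once and with no extra tokens. The idea is to let selected tokens of the input act as scratch tokens for the text before them. We complement this with an impossibility result: whenever $\ell>b$, more than $N/(4b^2)$ causal layers can be necessary, at any width and precision. The construction also answers an older question in temporal logic. Future operators can be eliminated from a formula, or separated from its past operators, at a singly exponential cost in length.

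## 1 Introduction

Most large language models are decoders, in which a token attends only to the tokens before it. This restriction makes generation cheap, because nothing is recomputed when a new token arrives. It also means that a token is never represented in the light of what follows it. A bidirectional model has no such restriction, but it must be rerun on the whole text for every prediction [11].

We study what the restriction costs for hard-attention transformers. Yang, Chiang and Angluin [24] proved that it costs nothing in expressive power: causal and bidirectional models both recognize exactly the star-free languages. Their proof relies on a theorem of temporal logic, which says that operators looking in one direction suffice [12, 13]. Known proofs of that theorem are very expensive. Even the route through automata produces a decoder of triply exponential size [9, 17]. Can the mask be imposed at a moderate cost in depth?

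**Lookahead elimination.** Given a bidirectional transformer, we seek a causal transformer with the same output at the last position of every input. One pass of the causal model then reproduces the predictions of the bidirectional model on all prefixes. Figure 1 shows a task for which lookahead is useful.

| Input | Live star | Output |
|---|---|---|
| $\star\ \mathsf{on}_1\ \mathsf{off}_2\ \star\ \mathsf{off}_1\ \mathsf{on}_2$ | none | reject |
| $\star\ \mathsf{off}_1\ \star\ \mathsf{on}_1\ \mathsf{on}_2$ | the second | accept |

*Figure 1: The switch task with two levels. A star is live if, at every level, the next switch to its right is on.*

The logical form of this question has a long history. Temporal formulas specify goals and history-dependent rewards, and a formula that mentions only the past can be evaluated online [4]. For translating future formulas into past formulas, the best bounds that we know of are an exponential lower bound [3] and a triply exponential upper bound [9]. A single exponential is known only for a fragment without *until* [2]. The corresponding questions for infinite words were raised in [14, 15].

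**Contributions.** We measure a transformer by its *attention size* $N$. Up to a constant factor, this is the number of bits needed to tabulate the answer of every head to every possible query. In Section 2.1 we show that lookahead elimination can require nearly $N$ layers, however wide the decoder is. In Section 2.2 we show that $O(N^6)$ layers always suffice. In Section 2.3 we deduce a singly exponential bound for full temporal logic.

Our question is motivated by the work of Alur, Hays, Raghavan and Shah [1]. They show that a decoder cannot undo a permutation in place, because each row of its residual stream is invariant to later rows. Appending scratch tokens makes the task possible, because the work can then be done in rows that see everything they need.

Our construction also moves work to later rows, but without appending anything. The decoder designates some input positions as *scratch positions*. Each one stores a table describing how the text just before it would respond to every possible future. The difficulty is to choose these positions so that the tables can be filled in with few layers.

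**Limitations.** Our results concern unique hard attention, with strict masks available and with position embeddings that take finitely many values. They do not cover averaging attention. They also do not cover embeddings that give every position its own address, such as those in [1]. The decoder that we build is exponentially wide, and $N$ is exponential in the number of bits per head. We show that exponential growth in attention size is unavoidable, as is exponential dependence of the depth on the number of bits. We do not determine the best exponent of $N$.

**Organization.** Section 2 states the results. Appendix A describes related work and the origins of our techniques. Appendix B contains the proofs.

## 2 Statement of Technical Results

**A hard-attention transformer model.** We follow [24]. The input is a nonempty word $x_1\cdots x_T$ over a finite alphabet. Row $t$ of the residual stream starts as
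$$h^{(0)}_t=\mathtt{embed}(x_t,\pi_t),$$
where $\pi_1,\pi_2,\dots$ is a fixed sequence of position embeddings with finitely many distinct values.

A head consists of linear maps $Q,K,V$, a mask and a tie-breaking rule. The mask lets position $t$ attend to the positions $s<t$, or $s\le t$, or $s>t$, or $s\ge t$, or to all positions. Among the permitted positions that maximize $\langle Qh_t,Kh_s\rangle$, the rule selects the leftmost or the rightmost. The head returns $Vh_s$, or zero if no position is permitted. A layer computes
$$h^{(l)}_t=\mathrm{MLP}_l\big([\,h^{(l-1)}_t,\ \mathrm{head}_1(h^{(l-1)})_t,\ \dots,\ \mathrm{head}_H(h^{(l-1)})_t\,]\big),$$
where $\mathrm{MLP}_l$ is a ReLU network. The output is read from the last row of the last layer.

The transformer is *causal* if every mask is $s<t$ or $s\le t$. We say *bidirectional* when no restriction is imposed. Two transformers are *equivalent* if their outputs agree on all inputs of all lengths.

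By induction on the layers, only finitely many vectors ever appear in the residual stream. The following definition therefore applies to every model.

**Definition 1 (Attention size).** A head has *$b$ bits*, where $b\ge1$, if its query, key and value vectors each take at most $2^b$ values over all inputs and positions. A transformer with $\ell$ layers, each with $H$ heads of $b$ bits, has *attention size*
$$N=\ell\,H\,b\,2^b .$$

For example, a head of dimension $d$ whose entries have $p$ bits of precision has $b=dp$ bits.

### 2.1 The impossibility of lookahead elimination with few layers

Our first result shows that width cannot pay for the loss of lookahead.

**Theorem 1.** *For all $H,b\ge1$ and $\ell>b$, there is a bidirectional transformer with $\ell$ layers of $H$ heads of $b$ bits such that every equivalent causal transformer has more than*
$$H\left\lfloor\frac{\ell-1}{b}\right\rfloor 2^{b-1}\ \ge\ \frac{N}{4b^2}$$
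*layers. This holds for any width, precision and number of heads. It still holds if the causal model appends a length-dependent number of blank tokens, or generates a chain of thought, before answering.*

Taking $b=1$ gives a two-layer model that no $H$-layer decoder can match. Taking $H=1$ and $\ell=b+1$ gives an exponential gap in depth. The hard example is the switch task, in which each causal layer can account for only one level of switches.

### 2.2 The possibility of lookahead elimination with polynomially many layers

Our main result shows that Theorem 1 is tight up to a polynomial.

**Theorem 2.** *Every bidirectional transformer of attention size $N$ is equivalent to a causal transformer with $O(N^6)$ layers and $2^{O(N^7)}$ heads. The causal model uses the same position embeddings and no additional tokens, and all of its heads have one bit.*

In particular, for a fixed head dimension and precision, the depth of the decoder is polynomial in the number of layers and heads of the original model. The bound does not depend on the alphabet or on the width of the residual stream. The attention size of the decoder must be $2^{\Omega(N)}$ in the worst case, as we check at the end of Appendix B.2.

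### 2.3 The possibility of temporal separation with one exponential

Temporal formulas are built from propositions about the current letter, Boolean connectives, and two operators. The formula $\varphi\,\mathsf S\,\psi$ (*since*) holds at $T$ if $\psi$ holds at some $t<T$ and $\varphi$ holds at all positions strictly between. The formula $\varphi\,\mathsf U\,\psi$ (*until*) is its mirror image.

A formula is *pure past* if it contains no $\mathsf U$, and *pure future* if it contains no $\mathsf S$. Its *depth* is the nesting depth of these operators. Its *length* is its number of symbols, with no sharing of subformulas.

**Theorem 3.** *Every temporal formula of length $n$ is equivalent, at every position of every finite, infinite or bi-infinite word, to a Boolean combination of pure-past and pure-future formulas with depth $O(n^6)$ and length $2^{O(n^7)}$. Consequently, with the same bounds:*

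1. *On finite words, a formula evaluated at the first position can be translated into a pure-past formula evaluated at the last position.*
2. *On finite or infinite words, a formula evaluated at the first position can be translated into a pure-future formula.*

Both translations have exponential lower bounds [3, 15], so the number of exponentials is optimal.

## A Additional related work

The closest work on transformers is [24], which proves the qualitative equivalence and a depth hierarchy. Bergsträßer, Cotterell and Lin [5] compare the succinctness of these models with that of temporal logic and automata. Nowak, Cotterell and Boumasmoud [19] analyze finite-precision decoders through the memory of their heads.

Other results concern models that can address individual positions. Merrill and Sabharwal [18] simulate $\ell$ unmasked layers on $T$ tokens using $\ell T$ padding tokens, and London and Kanade [16] characterize polynomial padding by circuit classes. Chen, Peng and Wu [7] separate softmax encoders from decoders of small width. Theorem 1 is incomparable with their result, since it treats a weaker kind of attention but allows any width.

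In logic, Gabbay [12] proved the separation theorem by a rewriting procedure with no elementary bound. Oliveira and Rasga [20] obtained a doubly exponential bound for a fragment. Elementary translations for the full logic pass through counter-free automata [6, 9, 17, 23].

Several of our ingredients are borrowed. Enumerating the queries of a head and compiling temporal operators into heads both follow [24]. Our latch programs are two-way versions of the Krohn–Rhodes cascades used in [17]. Our routes are the $\exists\forall$ formulas of [21]. Cutting a word into factors with simpler dynamics is the theme of Wilke's induction [23], Simon's factorization forests [22] and Colcombet's deterministic splits [8]. The lower bound is in the tradition of the until hierarchy [10]. The main new step is the choice of scratch positions in Lemma 3. It lets each route in Lemma 4 use the induction hypothesis only once.

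## B Proofs

For a transformer, a *letter* is a token together with a value of the position embedding. We write $\Gamma$ for the finite set of letters.

We first sharpen the invariance lemma of [1] for hard attention. Fix a causal transformer and a word $w\in\Gamma^*$. For each $l'<l$, list the distinct vectors among $h^{(l')}_1,\dots,h^{(l')}_{|w|}$ twice: in order of first occurrence, and in order of last occurrence. Let $\mathrm{state}_l(w)$ be the collection of these lists.

**Lemma 1.** *The value $\mathrm{state}_l(w)$ and a letter $a$ determine both $\mathrm{state}_l(wa)$ and the vectors $h^{(0)},\dots,h^{(l)}$ at the last position of $wa$.*

*Proof.* By causality, appending $a$ leaves all earlier rows unchanged. The letter determines $h^{(0)}$ at the new position. Suppose that $h^{(l')}$ is known there, with $l'<l$. The score and value of an earlier position depend only on the vector at that position. The lists therefore tell us which vectors maximize the score, and which of these occurs first or last. This determines every head of the next layer, and hence $h^{(l'+1)}$. The lists can then be updated. ∎

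Write $u\equiv_l v$ if $\mathrm{state}_l(pu)=\mathrm{state}_l(pv)$ for all $p\in\Gamma^*$. By Lemma 1, this says that $u$ and $v$ act identically on the states of a finite automaton. Thus $\equiv_l$ has finitely many classes and is preserved by concatenation on either side.

### B.1 Proof of Theorem 1

**Theorem 1 (restated).** *For $\ell>b$, some bidirectional transformer with parameters $\ell,H,b$ has no causal equivalent with at most $k=H\lfloor(\ell-1)/b\rfloor2^{b-1}$ layers, even with blank tokens or a chain of thought. Moreover, $k\ge N/(4b^2)$.*

The plan is to hide a live star between decoys. A decoy produces the same activations as the real block, and is switched off only afterwards.

*Proof.* The inequality follows from $\lfloor(\ell-1)/b\rfloor\ge\ell/(2b)$.

**The task.** The tokens are $\star$, a filler $\circ$, and switches $\mathsf{on}_j,\mathsf{off}_j$ for the levels $j=1,\dots,k$. The *$0$-nested* words are $\star$ and $\circ$. A *$j$-nested* word is a nonempty concatenation of pieces, each consisting of a $(j-1)$-nested word followed by a switch of level $j$. A star in a $j$-nested word is *live* if the next switches of levels $1,\dots,j$ are all on.

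Consider a $k$-nested word with any number of fillers inserted. After a switch of level $j$, the next switches of levels $j+1,\dots,k$ all exist and appear in this order. The same holds after a star, with $j=0$. We build a bidirectional model that, on such inputs, accepts exactly when some star is live.

**The bidirectional model.** Divide the levels into groups of $g=2^{b-1}$ consecutive levels. Fix a group and number its levels $1,\dots,g$. For a switch of level $j$ at position $t$, let $A_r(t)$ say that this switch is on, and that so are the next switches of levels $j+1,\dots,\min(j+2^r-1,g)$.

The bit $A_0(t)$ is given by the token. If $j+2^r>g$, then $A_{r+1}(t)=A_r(t)$. Otherwise, let $t'$ be the next switch of level $j+2^r$. The ordering property gives
$$A_{r+1}(t)=A_r(t)\wedge A_r(t').$$

One head performs this lookup, using the mask $s>t$ and leftmost tie-breaking. Its key is a code in $\{\pm1\}^b$ for the level of the token, with one further code for all tokens outside the group. Its query is the code of the desired level, and its value is $A_r$. Since $g+1\le2^b$, the head has $b$ bits.

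After $b-1$ such layers, one more lets each star read $A_{b-1}$ from the next switch of level $1$ in the group. A group thus takes $b$ layers of one head, and all groups fit into $\ell-1$ layers. The last layer looks for a star that passed every group.

**The lower bound.** Suppose that a causal model with at most $k$ layers is equivalent to this one. By adding identity layers, we may assume that it has exactly $k$. Assume first that its position embedding is constant, so that letters are just tokens.

We construct $j$-nested words $G_j,B_j$ of equal length such that $G_j$ has a live star, $B_j$ has none, and $G_j\equiv_jB_j$. All words are equivalent under $\equiv_0$, so we start with $G_0=\star$ and $B_0=\circ$.

Given $G=G_j$ and $B=B_j$, write $\mathsf{on},\mathsf{off}$ for the switches of level $j+1$. Put $x=B\,\mathsf{on}$ and $y=B\,\mathsf{off}$. Let $M$ be the finite monoid of products of $x$ and $y$ modulo $\equiv_j$. Choose such a product $E$ for which the set $EM$ is as small as possible. The sets $ExM$ and $EyM$ are contained in $EM$, so they equal it. Hence there are products $X,Y$ of $x$ and $y$ with
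$$ExX\equiv_jE,\qquad EyY\equiv_jE .$$
Define
$$Z=G\,\mathsf{off}\,Y\,B\,\mathsf{off}\,Y,\qquad G_{j+1}=E\,Z\,G\,\mathsf{on}\,X\,Z,\qquad B_{j+1}=E\,Z\,B\,\mathsf{on}\,X\,Z .$$
The last two words are $(j+1)$-nested and have equal length. Only $G_{j+1}$ contains the piece $G\,\mathsf{on}$, so only it has a live star.

Fix any prefix $p$. Since $G\equiv_jB$, each displayed copy of $G$, $B$ and $Z$ starts in the state $\mathrm{state}_j(pE)$, and both words end in that state. By Lemma 1, the sequences of layer-$j$ vectors on $pG_{j+1}$ and $pB_{j+1}$ have the forms
$$\alpha\,\zeta\,\beta_G\,\gamma\,\zeta\qquad\text{and}\qquad\alpha\,\zeta\,\beta_B\,\gamma\,\zeta .$$
Here $\zeta$ is produced by $Z$, so it contains both $\beta_G$ and $\beta_B$. The middle block therefore contains no first occurrence and no last occurrence of any vector. The lists for layer $j$ agree, which proves $G_{j+1}\equiv_{j+1}B_{j+1}$.

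By Lemma 1, the inputs $G_k\circ$ and $B_k\circ$ produce the same last row and the same state. All rows for later blank or generated tokens then agree as well. The causal model gives the same answer on both inputs, a contradiction.

**Position embeddings.** In general, choose an embedding value $\pi$ that occurs infinitely often. Color each pair $i<i'$ of its occurrences by the $\equiv_k$-class of the letters obtained by putting fillers at the positions strictly between them. Ramsey's theorem gives occurrences $i_1<i_2<\cdots$ whose pairs all have the same color. Let $u$ be a word in that class, and let $\phi$ replace each token $a$ by $(a,\pi)u$.

Repeat the construction, comparing words through their images under $\phi$. This gives $\phi(G_k)\equiv_k\phi(B_k)$. Let $r=|G_k|$. Place either word at the positions $i_1,\dots,i_r$, and put fillers at all other positions up to and including $i_{r+1}$. The two inputs reach the same state just before their common last letter, and we obtain the same contradiction. ∎

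### B.2 Proof of Theorem 2

**Theorem 2 (restated).** *A bidirectional transformer of attention size $N$ has a causal equivalent with $O(N^6)$ layers and $2^{O(N^7)}$ one-bit heads.*

We first reduce attention to a sequence of one-bit memories. The memories that look right form an automaton that runs backwards through the input. We then use scratch positions to follow that automaton with pure-past formulas.

With Theorem 3 in mind, Lemmas 3–5 allow the positions of a word to be any interval of integers, bounded or not.

#### Latch programs

A *latch program* consists of latches $u_1,\dots,u_n$. Each latch looks either left or right, and has a rule
$$r_i:\Gamma\times\{0,1\}^{i-1}\to\{0,1,*\}.$$
Position $s$, with letter $x_s$, *writes* the value $r_i(x_s,u_{<i}(s))$ to latch $i$. The symbol $*$ means that it does not write. The bit $u_i(t)$ is the value written by the nearest writing position strictly on the latch's side of $t$. It is $0$ if there is no such position.

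**Lemma 2.** *For every transformer of attention size $N$, there is a program with at most $6N$ latches such that row $t$ of every layer is a fixed function of $x_t$ and $u(t)$. If the transformer is causal, all latches can be taken to look left.*

*Proof.* We proceed layer by layer. Fix a head, a possible query vector $a$, and a side. Number the possible scores against $a$ in increasing order, starting from $1$, and let $\mathrm{rank}(s)\le2^b$ be the number of the score at $s$. By induction, it is a function of $x_s$ and the latches already built.

Use $b+1$ latches to store the largest rank $M(t)$ strictly on the chosen side of $t$, most significant bit first. The value is $0$ if that side is empty. To update bit $j$, position $s$ compares the first $j-1$ bits of $\mathrm{rank}(s)$ with those of $M(s)$.

- If they are smaller, it does not write.
- If they are larger, it writes bit $j$ of its rank.
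- If they are equal, it writes $1$ when bit $j$ of its rank is $1$, and otherwise does not write.

The bits passed on are those of $\max(M(s),\mathrm{rank}(s))$, as required.

Use $b$ further latches to store a code for the winning value vector. Position $s$ writes its own code if $\mathrm{rank}(s)>M(s)$, or if equality holds and the tie-breaking rule prefers $s$.

The output of the head at $t$ is determined by $h_t$ and the latches for $a=Qh_t$ on the permitted sides. Each head uses at most $2\cdot2^b(2b+1)\le6b2^b$ latches. ∎

#### Scratch positions

A *cascade of height $m$* assigns to each position $t$ the rules $\rho_{t,i}:\{0,1\}^{i-1}\to\{0,1,*\}$ for $1\le i\le m$. They define a map $f_t$ on $\{0,1\}^m$ by
$$f_t(q)_i=\begin{cases}\rho_{t,i}(q_{<i})&\text{if this is not }*,\\ q_i&\text{otherwise.}\end{cases}$$

The cascade runs from right to left: state $q$ at position $t$ becomes $f_t(q)$ at position $t-1$. For $t\le T$, let
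$$f_{t,T}=f_{t+1}\circ\cdots\circ f_T,$$
with $f_{T,T}$ the identity. We say that $f_{t,T}$ is *$i$-constant* if its first $i$ output coordinates do not depend on its input. The first $i$ outputs of each $f_t$ depend only on its first $i$ inputs. Hence enlarging the interval $[t,T]$ preserves $i$-constancy.

We define sets $C_0\supseteq C_1\supseteq\cdots\supseteq C_m$ of *scratch positions*. Below, "the $j$th element before $T$" counts backwards from $T$ and excludes $T$ itself. The set $C_0$ contains all positions. A position $T\in C_{i-1}$ belongs to $C_i$ if either

- fewer than $i$ elements of $C_{i-1}$ precede $T$, or
- $f_{z,T}$ is $i$-constant, where $z$ is the $i$th element of $C_{i-1}$ before $T$.

Where scratch positions are plentiful, the cascade forgets the future. Where they are absent, one of its coordinates stands still.

**Lemma 3.**

(a) *If $[t,T]$ contains at least $i+1$ elements of $C_i$, then $f_{t,T}$ is $i$-constant.*

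(b) *Let $i\ge1$, and let $z$ be the $i$th element of $C_{i-1}$ before $T$. Suppose that $t\le z$ and that the open interval $(t,T)$ contains no element of $C_i$. Then, on any run started at $T$, no position in $(t,z]$ writes to coordinate $i$.*

*Proof.* (a) The case $i=0$ is vacuous. Otherwise, let $y$ be the last element of $C_i$ in $[t,T]$. Since $C_i\subseteq C_{i-1}$, the $i$th element of $C_{i-1}$ before $y$ exists and is at least $t$. Call it $z$. Then $f_{z,y}$ is $i$-constant by the definition of $C_i$, and so is $f_{t,T}$.

(b) Suppose that $s\in(t,z]$ writes to coordinate $i$ on some run started at $T$. The interval $[s,T)$ contains at least $i$ elements of $C_{i-1}$. Let $y$ be the $i$th of them from the left.

By (a), the map $f_{s,y}$ is $(i-1)$-constant. Every run started at $y$ therefore reaches $s$ with the same first $i-1$ coordinates as the given run, and makes the same write. Hence $f_{s-1,y}$ is $i$-constant.

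The $i$th element of $C_{i-1}$ before $y$, if it exists, is at most $s-1$. Whether or not it exists, we conclude that $y\in C_i$. This contradicts $t<y<T$. ∎

#### Routes

We treat the statements "$\rho_{t,i}(a)=v$" as propositions about position $t$. A *route* with $r\ge0$ steps is a list
$$R=(\alpha_0,\beta_1,\alpha_1,\dots,\beta_r,\alpha_r)$$
of pure-past formulas. It *leads from $T$ to $t$* if there are positions $T=t_0>t_1>\cdots>t_r=t$ such that each $\alpha_j$ holds at $t_j$ and each $\beta_j$ holds throughout $(t_j,t_{j-1})$. The formula
$$\langle R\rangle\psi\;=\;\alpha_0\wedge\Big(\beta_1\,\mathsf S\,\big(\alpha_1\wedge\cdots(\beta_r\,\mathsf S\,(\alpha_r\wedge\psi))\cdots\big)\Big)\tag{1}$$
says that $R$ leads from the current position to one where $\psi$ holds.

We use two operations on routes. To *concatenate* two routes, conjoin the last test of the first with the first test of the second. To make a route *avoid* a formula $c$, conjoin $\neg c$ to every entry except $\alpha_0$ and $\alpha_r$. This adds exactly the requirement that $c$ fails throughout $(t,T)$.

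Each route carries a label $(q,q')$ consisting of two states. It is *sound* if, on every word, $f_{t,T}(q)=q'$ whenever it leads from $T$ to $t$. A set of routes *covers* a pair $t\le T$ if, for every $q$, one of its routes with first label $q$ leads from $T$ to $t$.

For sets of routes, $\mathcal A\mathcal B$ consists of the concatenations of a route in $\mathcal A$ labelled $(q,p)$ with a route in $\mathcal B$ labelled $(p,q')$. The result is labelled $(q,q')$. This operation preserves soundness. The power $\mathcal A^0$ consists of the routes $(\mathrm{true})$ labelled $(q,q)$.

**Lemma 4.** *For each $m\ge1$, there is a set of $2^{O(m^4)}$ sound routes that covers every pair in every cascade of height $m$. Each route has $O(m^3)$ steps, and its formulas have depth $O(m^5)$ and length $2^{O(m^6)}$.*

*Proof.* We use induction on the height. At height $0$, the two routes $(\mathrm{true})$ and $(\mathrm{true},\mathrm{true},\mathrm{true})$ cover all pairs.

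Let $m\ge1$. Freezing coordinate $i$ at $0$ or at $1$ gives two cascades of height $m-1$, whose propositions are among those of the original cascade. Let $\mathcal F_i$ contain the routes supplied by induction for both, with the frozen bit inserted into their labels. These routes describe the original cascade correctly on any stretch of a run that does not write to coordinate $i$.

For $i=0,\dots,m$, we construct three objects:

- a pure-past formula $c_i$ that defines $C_i$;
- a set $\mathcal R_i$ of sound routes covering every pair with $(t,T)\cap C_i=\emptyset$;
- a set $\mathcal H_i$ of sound one-step routes, called *hops*, that lead from $T$ only to the last element of $C_i$ before $T$, and cover that pair whenever it exists.

**Initialization.** Put $c_0=\mathrm{true}$. Let $\mathcal R_0$ contain the routes $(\mathrm{true})$ labelled $(q,q)$ and the routes
$$\big(\text{“}f_T(q)=q'\text{”},\ \mathrm{false},\ \mathrm{true}\big)$$
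labelled $(q,q')$. These are sound and cover all pairs with $T-t\le1$.

**Tables and hops.** Given $c_i$ and $\mathcal R_i$, take the routes in $\mathcal R_i$ labelled $(q,q')$ and make them avoid $c_i$. Let $\tau_i^{q,q'}$ be the disjunction of $\langle R\rangle c_i$ over the resulting routes $R$. By soundness and coverage, it holds at $T$ exactly when the last element $z$ of $C_i$ before $T$ exists and $f_{z,T}(q)=q'$. These formulas are the table stored at $T$.

Let $\mathcal H_i$ consist of the routes $(\tau_i^{q,q'},\neg c_i,c_i)$ labelled $(q,q')$.

**The next scratch positions.** For $i<m$, let $c_{i+1}$ be the conjunction of $c_i$ with all formulas
$$\neg\big(\langle R\rangle\mathrm{true}\wedge\langle R'\rangle\mathrm{true}\big),$$
where $R,R'\in\mathcal H_i^{\,i+1}$ have second labels that differ in the first $i+1$ coordinates. This is the definition of $C_{i+1}$. If fewer than $i+1$ elements of $C_i$ precede the current position, all the added conjuncts hold.

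**The next routes.** For $i<m$, put
$$\mathcal R_{i+1}=\bigcup_{j=0}^{i}\mathcal H_i^{\,j}\,\mathcal R_i\ \ \cup\ \ \big(\mathcal H_i^{\,i+1}\mathcal F_{i+1}\text{, made to avoid }c_{i+1}\big).\tag{2}$$

Routes of the first kind are sound. A route of the second kind hops from $T$ to the $(i+1)$st element $z$ of $C_i$ before $T$. It then continues to some $t\le z$ with $(t,T)\cap C_{i+1}=\emptyset$. By Lemma 3(b), the run does not write to coordinate $i+1$ in $(t,z]$. It therefore agrees there with the frozen cascade, so this route is sound too.

For coverage, suppose that $(t,T)\cap C_{i+1}=\emptyset$, and let $j=|(t,T)\cap C_i|$. If $j\le i$, then after $j$ hops no element of $C_i$ remains strictly between $t$ and the current position, so $\mathcal R_i$ completes the route. If $j\ge i+1$, then $i+1$ hops end to the right of $t$, and $\mathcal F_{i+1}$ completes the route.

**Arbitrary pairs.** Let $\mathcal J$ consist of the routes $(\mathrm{true},\mathrm{true},c_m)$ labelled $(q,\mathbf 0)$, one for each $q$. The final set is
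$$\mathcal R=\bigcup_{j=0}^{m}\mathcal H_m^{\,j}\,\mathcal R_m\ \ \cup\ \ \mathcal J\,\mathcal H_m^{\,m}\,\mathcal R_m .\tag{3}$$

A route in $\mathcal J\mathcal H_m^{\,m}$ jumps to some $y\in C_m$ and then hops to a position $z$ such that $[z,y]$ contains $m+1$ elements of $C_m$. By Lemma 3(a), the map $f_{z,y}$ is constant. Replacing the true state at $y$ by $\mathbf 0$ thus has no effect at $z$, and the route is sound.

If $(t,T)$ contains at most $m$ elements of $C_m$, the first part of (3) covers the pair. Otherwise the second part covers it, by jumping to the $(m+1)$st element of $C_m$ after $t$.

**Bounds.** Let $\mu_m$ be the largest number of steps at height $m$, and let $\nu_m$ be the number of routes. A route in (2) consists of at most $m$ hops followed by a *single* route from $\mathcal R_i$ or $\mathcal F_{i+1}$. Equation (3) adds at most $m+1$ steps. Hence
$$\mu_m\le\mu_{m-1}+m^2+m+1,$$
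which gives $\mu_m=O(m^3)$.

Each use of (2) or (3) multiplies the size of the largest set so far by $2^{O(m^2)}$. Hence $\nu_m\le2^{O(m^3)}\nu_{m-1}$, which gives $\nu_m=2^{O(m^4)}$.

Each height involves $O(m)$ successive definitions, so there are $O(m^2)$ rounds of definitions over all heights. A round either builds routes by concatenation and avoidance, or takes Boolean combinations of $2^{O(m^4)}$ formulas of the form (1). It adds $O(m^3)$ to the largest depth so far, and multiplies the largest length so far by $2^{O(m^4)}$. The final depth is $O(m^5)$ and the final length is $2^{O(m^6)}$. ∎

#### Evaluating a program under every future

Fix a program with $n$ latches. Let $q$ assign a bit to each right-looking latch. Write $u^{T,q}$ for the run on the positions up to $T$ in which a right-looking latch $i$ defaults to $q_i$ when it finds no write. In particular, $u_i^{T,q}(T)=q_i$ for these latches.

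These runs have a *restriction property*. Suppose that a run on the whole word, or on a longer prefix, gives the right-looking latches the values $q$ at position $T$. Then it agrees with $u^{T,q}$ at all positions up to $T$. This follows by induction on $i$. The writes to latch $i$ agree at these positions, and a right-looking latch with no write in $(t,T]$ has the same value at $t$ as at $T$.

**Lemma 5.** *For every left-looking latch $i$ and every $q$, there is a pure-past formula $U_{i,q}$ that holds at $T$ exactly when $u_i^{T,q}(T)=1$. It depends only on the entries $q_j$ with $j<i$, and has depth $O(n^6)$ and length $2^{O(n^7)}$. Its propositions have the form "$r_j(x_t,a)=v$".*

*Proof.* We treat the left-looking latches in order. Fix one, say $i$, and keep only the entries of $q$ with index below $i$, since the others do not affect it. For $j\le i$, define
$$w_{t,j}(q)=r_j\big(x_t,\ u^{t,q}_{<j}(t)\big).$$
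Each bit of $u^{t,q}_{<j}(t)$ is either an entry of $q$ or the value of a formula $U_{j',q}$ already constructed. So "$w_{t,j}(q)=v$" is a Boolean combination, of size $2^{O(n)}$, of these formulas and propositions. It depends only on entries of $q$ with index below $j$.

The rules $w_{t,j}$ for the right-looking latches $j<i$ thus form a cascade $f$. By the restriction property, in the run $u^{T,q}$ these latches have the values $f_{t,T}(q)$ at position $t$. The value that $t$ writes to latch $i$ is $w_{t,i}(f_{t,T}(q))$.

Extend the cascade by one last coordinate, a flag. Position $t$ writes $1$ to the flag when $w_{t,i}(q)\ne*$, and otherwise does not write to it. If the flag is $0$ at $T-1$, then it is $0$ at $t$ exactly when no position in $(t,T)$ writes to latch $i$.

Apply Lemma 4 to the extended cascade, whose height is at most $n$. Let $\Theta_p$ be the disjunction of
$$\langle R\rangle\,\text{“}w_{t,i}(p')=1\text{”}$$
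over all states $p'$ and all routes $R$ labelled $((p,0),(p',0))$. Put
$$U_{i,q}=\bigvee_p\Big(\text{“}f_T(q)=p\text{”}\ \wedge\ (\mathrm{false}\ \mathsf S\ \Theta_p)\Big).$$
Here $\mathrm{false}\ \mathsf S\ \Theta_p$ evaluates $\Theta_p$ at $T-1$. The formula says that some $t<T$ writes $1$ to latch $i$ and no position in $(t,T)$ writes to it. This is the condition $u_i^{T,q}(T)=1$.

Substitute the formulas for the rules $w_{t,j}$ for the propositions of the cascade. This adds $O(n^5)$ to the largest depth so far, and multiplies the largest length so far by $2^{O(n^6)}$. There are at most $n$ latches to treat, which gives the stated bounds. ∎

*Proof of Theorem 2.* Apply Lemma 2 to obtain a program with $n\le6N$ latches. On an input of length $T$, its run is $u^{T,\mathbf 0}$. The output is therefore a function of the last letter and the truth values of the formulas $U_{i,\mathbf 0}$ at $T$.

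We evaluate these formulas with one causal layer for each level of depth. For a subformula $\varphi\,\mathsf S\,\psi$, use a head with mask $s<t$, rightmost tie-breaking, and
$$\text{query }1,\qquad\text{key }\mathbf 1[\psi\vee\neg\varphi],\qquad\text{value }\mathbf 1[\psi].$$
If some earlier position has key $1$, the head selects the last one, and its value is the truth value of $\varphi\,\mathsf S\,\psi$. Otherwise $\psi$ fails at all earlier positions, and the head correctly returns $0$.

The embedding evaluates the formulas of depth $0$. The MLPs evaluate Boolean connectives and carry earlier results forward, together with the current letter. The last MLP also computes the output, which is a function on a finite set. By Lemma 5, this uses $O(N^6)$ layers and $2^{O(N^7)}$ one-bit heads. ∎

**Exponential attention size is necessary.** We adapt the standard counting argument. Over the alphabet $\{0,1\}^H$, consider the task of deciding whether the last token occurred earlier. One layer of $H$ one-bit heads copies the last token to every position, and a second layer looks for a match. This model has $N=4H$.

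By Lemma 2, a causal model of attention size $N'$ passes at most $6N'$ bits from a prefix to the next position. Prefixes of length $2^H$ realize all $2^{2^H}-1$ nonempty sets of tokens, and any two of these sets are distinguished by some last token. Hence $6N'\ge2^{N/4}-1$.

### B.3 Proof of Theorem 3

**Theorem 3 (restated).** *A temporal formula $\chi$ of length $n$ is equivalent to a Boolean combination of pure-past and pure-future formulas with depth $O(n^6)$ and length $2^{O(n^7)}$. The same bounds hold for the two one-directional translations.*

The formula that we build guesses all latch values at the current position. The past checks the left-looking latches, and the future checks the right-looking ones.

*Proof.* Create one latch for each temporal subformula of $\chi$, taking inner subformulas first. The latch for $\varphi\,\mathsf S\,\psi$ looks left, and the latch for $\varphi\,\mathsf U\,\psi$ looks right. In both cases, a position writes $1$ if $\psi$ holds, writes $0$ if neither $\varphi$ nor $\psi$ holds, and otherwise does not write. Each latch then equals the truth value of its subformula. The statements "$r_j(x_t,a)=v$" are propositional formulas of length $O(n)$.

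Let $a$ assign a bit to every latch. For a left-looking latch $i$, Lemma 5 gives a pure-past formula $U_{i,a}$, using the right-looking entries of $a$. For a right-looking latch $i$, the mirror image of Lemma 5 gives a pure-future formula $U_{i,a}$, using the left-looking entries.

In both cases, $U_{i,a}$ depends only on $a_{<i}$. By the restriction property, it equals $u_i(t)$ at position $t$ whenever $a_{<i}=u_{<i}(t)$. Induction on $i$ shows that
$$\bigwedge_i\,(U_{i,a}\leftrightarrow a_i)$$
holds at $t$ exactly when $a=u(t)$.

Let $\chi_a$ be the propositional formula obtained by replacing the outermost temporal subformulas of $\chi$ with their values under $a$. Then $\chi$ is equivalent to
$$\bigvee_a\Big(\chi_a\wedge\bigwedge_i\,(U_{i,a}\leftrightarrow a_i)\Big).$$
There are at most $2^n$ assignments, so this formula has the required form, depth and length.

For the first translation, let $\eta=\chi\wedge\neg(\mathrm{true}\ \mathsf S\ \mathrm{true})$. The formula $\eta\vee(\mathrm{true}\ \mathsf S\ \eta)$ has length $O(n)$ and says that $\chi$ holds at the first position. Separate it as above. At the last position of a finite word, every outermost $\mathsf U$-subformula is false. Replacing these subformulas by $\mathrm{false}$ leaves a pure-past formula.

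For the second translation, separate $\chi$ itself. At the first position, every outermost $\mathsf S$-subformula is false. Replacing these subformulas by $\mathrm{false}$ leaves a pure-future formula. ∎
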